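\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{rem}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\def\nPto{\xrightarrow[n\to\infty]{P}}
\def\e{\varepsilon}
\def\boxi{\hfill$\Box$\medskip}
\def\bx{{\mathbf x}}
\def\bX{{\mathbf X}}
\def\bk{{\mathbf k}}
\def\bo{{\boldsymbol\omega}}
\def\ho{{\hat{\boldsymbol\omega}}}
\def\bn{{\boldsymbol\nu}}
\def\bbX{\bar{\mathbf X}}
\def\f{\text{\rm fun}}
\def\RSS{\text{\rm RSS}}

\title{Exact removal of independent noise by cross-validation without smoothness: a random partition version of kernel regression with functional and categorical covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to \citet{Selk}, cross-validation sends the kernel weights of independent noise covariates to zero under H\"older, small ball and entropy conditions. Here the Picard kernel is written as the probability that two points share a cell of a random partition, and the average leave-one-out error of the cell means is minimised in place of that of the Nadaraya-Watson estimator. For conditionally sub-Gaussian responses with variance bounded below, the regression function may then be any bounded measurable function. With a fixed number of covariates, all weights of non-constant independent noise are exactly zero with probability tending to one, provided that some functional covariate is relevant and the distances have a logarithmic moment. If relevant curves have $D\le\infty$ independent scores with regular densities, the same holds among $\exp(n^\gamma)$ uniformly non-degenerate noise covariates for every $\gamma<D/(D+2)$, without a sparsity constraint. This exponent is sharp. For infinite-dimensional Gaussian curves it equals one, which no method can exceed. In contrast, cross-validation of the Nadaraya-Watson estimator can put almost all weight on pure noise along a sequence of sample sizes.
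\end{abstract}

\section{Introduction}

The subject of this paper is the selection of covariates by cross-validation when the predictors are curves and categories. The starting point is the estimator of \citet{SelkGertheiss}, which for the Picard kernel reads
\begin{equation}\label{NW}
\hat m^{NW}_\bo(\bx)=\frac{\sum_{i=1}^nY_iK_\bo(\bX_i,\bx)}{\sum_{i=1}^nK_\bo(\bX_i,\bx)},\qquad K_\bo(\bx,\bx')=\exp\Big(-\sum_{j=1}^p\omega_jd_j(x_j,x_j')\Big).
\end{equation}
Every covariate has a distance $d_j$ and a weight $\omega_j$, and the weights minimise the leave-one-out error. The hope is that this choice, made for prediction alone, also reveals which covariates matter. \citet{Selk} gives a result of this kind for compactly supported kernels and fixed $p$. It assumes a H\"older regression function, two-sided uniform small ball bounds, an entropy bound, a range of weights tied to the small ball probabilities and an identifiability condition on the bias. Two questions remain. Does automatic selection depend on such regularity at all? And how many noise covariates can it cope with?

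Both questions are answered here for a variant of \eqref{NW}. For suitable distances, $K_\bo(\bx,\bx')$ is the probability that $\bx$ and $\bx'$ lie in the same cell of a random partition, and \eqref{NW} averages the cell means in proportion to the cell counts. The variant averages them without these factors, and its criterion is the average of their leave-one-out errors. Let the response be conditionally sub-Gaussian with variance bounded below, and let the noise be independent of the response and the relevant covariates. Then the following holds with no smoothness of the regression function.
\begin{itemize}
\item For fixed $p$ the relevant weights diverge and the weights of non-constant noise are exactly zero with probability tending to one. It suffices that there are relevant functional covariates and that their distances have a logarithmic moment (Theorem \ref{fixed}).
\item If relevant curves have $D$ independent scores with regular densities and the noise is uniformly non-degenerate, this persists for $\log p\le n^\gamma$ with $\gamma<D/(D+2)$. It can fail for $\gamma>D/(D+2)$ (Theorem \ref{high}). Infinite dimension, which slows down estimation, thus helps selection: a single relevant Brownian motion allows every $\gamma<1$.
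\end{itemize}
The first statement is false for \eqref{NW} itself (Theorem \ref{NWfails}).

The removal of independent noise by cross-validation goes back to \citet{HLR} for smooth models with continuous and categorical covariates. \citet{OLR} show that it can fail if all covariates are categorical, and \citet{SZW} extend it to certain singular designs. \citet{ConnLi} prove a risk bound for $K$-fold cross-validation over bandwidth matrices. Selection with $\log p$ of nearly the order $n$ is achieved by \citet{CD}, with a thresholding procedure designed for that purpose and under a smoothness condition. None of these papers obtains exact selection from cross-validation without smoothness.

The representation of kernels by random partitions is well known, see \citet{RR}, \citet{Balog} and \citet{Scornet}. Rates for the corresponding forests are given by \citet{MGS} and \citet{OT}. The moving window rule is not universally consistent in function spaces \citep{ABC}, whereas suitable partitioning rules are \citep{HKSW,GW}. That cross-validation rejects a superfluous model when the number of extra parameters diverges is familiar from linear models \citep{Shao}. The main new step is to show that cross-validation itself always chooses a partition with enough cells, because the bias of a measurable regression function cannot stall as a weight grows (Lemma \ref{plateau}).

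Section \ref{model} defines the method and lists the assumptions. Section \ref{asymp} contains the positive results and the threshold, and Section \ref{limits} two negative results. Proofs follow in Section \ref{proofs} and final comments in Section \ref{outlook}.

\section{Model}\label{model}

Let $(\bX_1,Y_1),\ldots,(\bX_n,Y_n)$, $n\ge2$, be independent copies of $(\bX,Y)$, where $\bX=(X_1,\ldots,X_p)$ has law $\mu$ and $Y\in\mathbb R^G$. In the regression case $G=1$. In the classification case $Y$ is the vector of class indicators. The target is $m(\bX)=E[Y|\bX]$, and $\e_i=Y_i-m(\bX_i)$. The Euclidean norm is $|\cdot|$ and the norm of $L^2(\mu)$ is $\|\cdot\|$.

The covariate $X_j$ takes values in a separable semi-metric space $(\mathcal F_j,d_j)$ with its Borel sets. The distance is required to come from a random \emph{cut}, that is, from a jointly measurable random map $h_j:\mathcal F_j\to\{0,1\}$ with
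\[d_j(x,x')=P(h_j(x)\ne h_j(x')).\]

\begin{rem}\label{cuts}
For a categorical covariate (finitely many levels) the cut assigns independent fair bits to the levels, so $d_j(x,x')=\frac12I\{x\ne x'\}$. For a covariate in a separable Hilbert space with norm $\|\cdot\|_j$, the cut used throughout is
\[h_j(x)=\lfloor\Gamma(x)+U\rfloor\bmod2,\]
where $\Gamma$ is the isonormal Gaussian process and $U$ is independent and uniform on $[0,1]$, compare \citet{Datar}. Then $d_j(x,x')=E\,{\rm dist}(\zeta\|x-x'\|_j,2\mathbb Z)$ with $\zeta$ standard normal. Hence
\begin{equation}\label{dist}
c\min(1,\|x-x'\|_j)\le d_j(x,x')\le\|x-x'\|_j
\end{equation}
for some $c>0$, and at short range $d_j$ is asymptotically proportional to the Hilbert distance. On any other separable metric space one can take the indicator of a ball with random centre and radius.
\end{rem}

Let $h_{j1},h_{j2},\ldots$ be copies of $h_j$, independent of each other, of the cuts for the other covariates and of the data. For $\bk\in\mathbb N_0^p$ let $\Pi_\bk$ be the finite partition of the covariate space generated by the cuts $h_{ja}$, $a\le k_j$, $j\le p$. Given weights $\bo$, take $\Pi=\Pi_\bn$ with independent Poisson variables $\nu_j$ of mean $\omega_j$. The expectation over the cuts is denoted by $E_h$, and that over the cuts and $\bn$ by $E_\bo$. In both the data are held fixed. By Poisson thinning,
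\[E_\bo I\{\bx\text{ and }\bx'\text{ share a cell}\}=K_\bo(\bx,\bx').\]
For a cell $A$ let $N_A$ be the number of observations in $A$ and $\bar Y_A$ their mean response, with $\bar Y_A=0$ if $N_A=0$. Let $A(\bx)$ be the cell of $\bx$. Then \eqref{NW} equals $E_\bo[N_{A(\bx)}\bar Y_{A(\bx)}]/E_\bo[N_{A(\bx)}]$. The estimator studied here is
\[\hat m_\bo(\bx)=E_\bo[\hat m_\Pi(\bx)],\]
where $\hat m_\Pi(\bx)$ is the projection of $\bar Y_{A(\bx)}$ onto the ball of radius $\sqrt M$, with $M$ from (A0) below. The leave-one-out error of a partition is $F(\Pi)=\sum_Af(A)$, summed over the occupied cells, where
\[f(A)=\sum_{i:\bX_i\in A}\Big|Y_i-\frac1{N_A-1}\sum_{l\ne i:\bX_l\in A}Y_l\Big|^2\ \text{ if }N_A\ge2,\qquad f(A)=M\ \text{ if }N_A=1.\]
So an isolated observation, for which no prediction exists, incurs the loss $M$. The weights $\ho$ are any measurable minimiser of
\[Q(\bo)=\frac1nE_\bo[F(\Pi)],\qquad\bo\in[0,n]^p.\]

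Covariate $j$ is called \emph{relevant} if $m(\bX)$ is not almost surely a function of the other covariates. The relevant covariates form the vector $\bbX$ with index set $\bar J$. The others are the noise $\tilde\bX$ with index set $\tilde J$. A prime marks an independent copy of a covariate. The positive constants $c$ and $C$ may differ between occurrences.

\subsubsection*{Assumptions:}
\begin{description}
\item[(A0)] There are constants $b,\sigma,M>0$ such that, almost surely, $E[\exp(|Y|^2/b^2)|\bX]\le2$, $E[|Y|^2|\bX]\le M/3$ and $E[|Y-m(\bX)|^2|\bX]\ge\sigma^2$.
\item[(A1)] The noise $\tilde\bX$ is independent of $(\bbX,Y)$.
\item[(A2)] The set $\bar J_\f$ of relevant covariates that are not categorical is non-empty, and $E\log(1/d_j(X_j,X_j'))<\infty$ for $j\in\bar J_\f$. Further, $E\,d_j(X_j,X_j')>0$ for $j\in\tilde J$.
\end{description}
For growing $p$, (A2) is replaced by the next two assumptions.
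\begin{description}
\item[(A3)] For some $\delta>0$ not depending on $n$, all $j\in\tilde J$ and all $x\in\mathcal F_j$, the conditional mean of $d_j(X_j,x)$ given the other noise covariates is at least $\delta$.
\item[(A4)] There is a non-empty set $J_0\subset\bar J$ of Hilbert space valued covariates of the form
\[X_j=g_j+\sum_{k=1}^{D_j}\xi_{jk}e_{jk},\qquad1\le D_j\le\infty.\]
Here $g_j$ is a function of the other relevant covariates and the $e_{jk}$ are orthonormal. For each $j$ the scores $\xi_{jk}$ are independent of each other and of the other relevant covariates. Each score has a bounded density that is positive and continuous on an open interval and zero outside it. Put $D=\sum_{j\in J_0}D_j$.
\end{description}

\begin{rem}
If $|Y|\le1$, as in classification, one may take $M=3$. The lower bound on the variance can always be enforced by adding a small independent centred variable to $Y$, which leaves $m$ unchanged. (A1) is the independence assumption of \citet{Selk} and \citet{HLR}. The moment condition in (A2) holds as soon as $P(d_j(X_j,X_j')\le t)\le Ct^a$ for some $a>0$. No lower bound on a small ball probability is imposed. (A4) holds if, given the other relevant covariates, $X_j$ is Gaussian with a fixed covariance operator of rank $D_j$.
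\end{rem}

\section{Asymptotic results}\label{asymp}

For a partition $\Pi$ let $m_\Pi$ be the function equal to $m_A=E[Y|\bX\in A]$ on each cell $A$, and set
\[r(\Pi)=\|m_\Pi-m\|^2+\frac1n\sum_{A\in\Pi}\min(1,n\mu(A)),\qquad r_n(\bo)=E_\bo[r(\Pi)].\]
The first result concerns estimation. It needs no assumption on the law of the covariates.

\begin{theo}\label{cons}
Under (A0), with $C$ depending only on $b,\sigma,M,G$,
\[E\|\hat m_\ho-m\|^2\le C\Big(\inf_{\bo\in[0,n]^p}r_n(\bo)+\frac{p\log(np)}n\Big).\]
For a fixed law of $(\bX,Y)$ the right-hand side tends to zero, and $\hat\omega_j\nPto\infty$ for all $j\in\bar J$.
\end{theo}

In the finite-dimensional situation that arises from projection semi-metrics, the usual rate is retained up to a logarithm.

\begin{cor}\label{rate}
Assume (A0) and fix the law of $(\bX,Y)$. Let $m$ be a function of categorical covariates and of Hilbert space valued covariates that lie in bounded subsets of affine subspaces of total dimension $1\le D<\infty$. If $m$ is H\"older of order $\beta\in(0,1]$ in the latter, then $\inf_\bo r_n(\bo)$ and $E\|\hat m_\ho-m\|^2$ are $O\big((n^{-1}\log^Dn)^{2\beta/(2\beta+D)}\big)$.
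\end{cor}

The next two theorems are the main results.

\begin{theo}\label{fixed}
Let the law of $(\bX,Y)$ be fixed and satisfy (A0)--(A2). Then
\begin{equation}\label{select}
P(\hat\omega_j=0\text{ for all }j\in\tilde J)\to1\qquad\text{and}\qquad\hat\omega_j\nPto\infty\text{ for all }j\in\bar J.
\end{equation}
\end{theo}

\begin{theo}\label{high}
Let the law of $(\bbX,Y)$ be fixed, while $p$ and the law of the noise may depend on $n$. Assume (A0) and (A1).
\begin{itemize}
\item[(i)] Assume (A3), (A4) and $\log p\le n^\gamma$ for some $0<\gamma<D/(D+2)$, where $D/(D+2)=1$ for $D=\infty$. Then \eqref{select} holds and $\|\hat m_\ho-m\|\nPto0$.
\item[(ii)] Let $G=1$, let $\bbX$ and $m$ be as in Corollary \ref{rate} with $\beta=1$ and dimension $D$, and let the noise covariates be independent fair signs. If $\log p\sim n^\gamma$ with $D/(D+2)<\gamma<1$, then $P(\hat\omega_j=0\text{ for all }j\in\tilde J)\to0$.
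\end{itemize}
\end{theo}

When all noise weights are zero, $\ho$ also minimises the criterion built from the relevant covariates alone. The fitted estimator is then one that an oracle who knows $\bar J$ would compute.

\begin{rem}
Both parts apply with the same $D$ if, for example, the relevant functional covariates are independent with finitely many independent uniform scores, $m$ is Lipschitz and the noise consists of fair signs. So the exponent is sharp for finite $D$. For $D=\infty$ no method admits an exponent above one. To see this, let the covariates be iid and let a class label depend on one of them, at an unknown position. For every position the sample has density at most $G^n$ with respect to the law with independent uniform labels. Averaged over the positions, any rule therefore succeeds with probability at most $G^n/p$.
\end{rem}

\section{Limits of automatic selection}\label{limits}

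Theorem \ref{fixed} does not carry over to the Nadaraya-Watson estimator. Let $U$ and $Z$ be uniform on $[0,1]$, let $\e$ be standard normal and let $V$ take values in $\mathbb N_0$, all independent. Put $n_k=2^{10\cdot30^k}$. For every $k\ge1$ let $V$ have $n_k^{9/10}$ levels of probability $1/n_k$, and let level $0$ carry the remaining mass. Consider
\[X_1=(U,V),\qquad X_2=Z,\qquad Y=U+\e,\]
with $d_1=\frac17|u-u'|+\frac37I\{v\ne v'\}$ and $d_2=|z-z'|$. One may think of $X_1$ as a curve with offset $U$ and frequency $V$. Both distances come from cuts, namely uniform thresholds and random bits. The regression function is Lipschitz and (A0)--(A2) hold.

\begin{theo}\label{NWfails}
In this model let $\ho^{NW}$ minimise the leave-one-out squared error of \eqref{NW} over $[0,n]^2$. Along $n=n_k$ it holds that $\hat\omega_2^{NW}/(1+\hat\omega_1^{NW})\to\infty$ in probability.
\end{theo}

Thus the normed weight of the noise tends to one. The example violates the uniform small ball condition of \citet{Selk} and does not contradict that paper.

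Without smoothness, (A1) cannot be weakened to conditional independence, whatever the method. The proof uses the familiar device of hiding dependence at a fine scale, see \citet{Robins} and \citet{ShahPeters}.

\begin{prop}\label{imposs}
Fix an atomless law for $X_1$ and let $X_2,Y\in\{-1,1\}$. Consider the joint laws satisfying (A0) under which $X_1$ is relevant and $X_2$ is either relevant or conditionally independent of $Y$ given $X_1$. No sequence of rules decides between these two cases with error probability tending to zero under every such law.
\end{prop}

\section{Proofs}\label{proofs}

For a partition $\Pi$ let $\kappa_1(\Pi)$ and $\kappa_2(\Pi)$ be the numbers of cells with at least one and at least two observations. Let $n_2(\Pi)$ be the number of observations that are not isolated. If $\Pi'$ refines $\Pi$, put $\Delta(\Pi',\Pi)=\kappa_1(\Pi')-\kappa_1(\Pi)$. A cell is \emph{heavy} if $\mu(A)\ge1/n$ and \emph{light} otherwise. The \emph{labels} are the cells in which $\bX_1,\ldots,\bX_n$ fall. Put $\Sigma=\sum_i|\e_i|^2$.

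Following \citet{GM}, write $V\preceq V'$ if $E\exp(c(V-V'))\le1$, where the expectation is over the data and $c>0$ depends neither on $n$ nor on the partitions involved. By H\"older's inequality such relations may be added, chained and multiplied by positive constants. Four standard tools are used.
\begin{description}
\item[(T1)] If $\zeta_1,\ldots,\zeta_k$ are independent with bounded sub-exponential norms, then $\pm\sum_a(\zeta_a-E\zeta_a)\preceq\eta k$ for each fixed $\eta>0$. This follows from $E\exp(\pm c(\zeta_a-E\zeta_a))\le\exp(Cc^2)$ for small $c$.
\item[(T2)] Let $a$ and $a'$ be the conditional means of $Y$ given $\sigma$-fields $\mathcal A\subset\mathcal A'\subset\sigma(\bX)$, and let $\mathcal H\in\mathcal A$. Then
\[\frac n2\|(a'-a)I_{\mathcal H}\|^2\preceq\sum_{i:\bX_i\in\mathcal H}\big(|Y_i-a(\bX_i)|^2-|Y_i-a'(\bX_i)|^2\big).\]
Indeed, a summand $\zeta$ has mean $\|(a'-a)I_{\mathcal H}\|^2$ and $|\zeta|\le C(1+|Y|)|a'-a|I_{\mathcal H}$. By (A0), $Ee^{-c\zeta}\le1-cE\zeta+Cc^2E\zeta$ for small $c$.
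\item[(T3)] The counts $N_A$ are negatively associated \citep{JDP}. Hence $E\prod_A\phi_A(N_A)\le\prod_AE\phi_A(N_A)$ for non-negative $\phi_A$ that all increase or all decrease. In particular $\frac12E\kappa_s\preceq\kappa_s$ for $s=1,2$, also when only a given family of cells is counted. Moreover $\frac12\min(1,n\mu(A))\le P(N_A\ge1)\le\min(1,n\mu(A))$, and $P(N_A\ge2)\ge c$ for heavy $A$.
\item[(T4)] Let $V_a$ be countably many functions of the data and the cuts with $V_a\preceq0$ for every fixed value of the cuts. Let $\ell\ge0$ with $\sum_ae^{-\ell(a)}\le C$. Then
\[E_hV_a\le C(\ell(a)+T)\quad\text{for all }a,\]
where $T\ge0$ depends only on the data and $P(T>t)\le Ce^{-t}$. To see this take $T=\log^+\sum_ae^{-\ell(a)}E_he^{cV_a}$ and apply the inequalities of Jensen and Markov.
\end{description}

Given the labels, the variables $y_i=Y_i-m_A$ with $\bX_i\in A$ are iid, centred and uniformly sub-Gaussian, with $v_A=E|y_i|^2\in[\sigma^2,M/3]$. Different cells are independent. Put $g(A)=f(A)-\sum|y_i|^2$. For $N=N_A\ge2$,
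\[g(A)=\frac{2N-1}{(N-1)^2}\sum|y_i|^2-\frac N{(N-1)^2}\Big|\sum y_i\Big|^2.\]
Since $N^{-1}\sum|y_i|^2$ and $N^{-1}|\sum y_i|^2$ have bounded sub-exponential norms, so has $g(A)$, also for $N=1$. Its conditional mean is
\begin{equation}\label{gmean}
\frac N{N-1}v_A\ \text{ if }N\ge2,\qquad M-v_A\ge2v_A\ \text{ if }N=1.
\end{equation}

\noindent{\bf Proof of Theorem \ref{cons}:}
Let $\ell(\bk)=\sum_{j:k_j\ge1}\log(pk_j(k_j+1))$, so that $\sum_\bk e^{-\ell(\bk)}=(1+1/p)^p\le e$. As $E[\nu_j|\nu_j\ge1]\le1+n$,
\begin{equation}\label{ell}
\ell(\bo):=E_\bo\ell(\bn)\le C\log(np)\sum_{j=1}^p(1-e^{-\omega_j}).
\end{equation}
Lemma \ref{one} below, (T4) and Jensen's inequality give, for all $\bo$ at once,
\begin{equation}\label{lower}
cn\big(r_n(\bo)+\|\hat m_\bo-m\|^2\big)\le nQ(\bo)-\Sigma+C(\ell(\bo)+T).
\end{equation}
Let $R\ge0$ be the right-hand side at a non-random $\bo^0$. Since $Q(\ho)\le Q(\bo^0)$,
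\begin{equation}\label{oracle}
cn\big(r_n(\ho)+\|\hat m_\ho-m\|^2\big)\le R+C\ell(\ho),\qquad ER\le C\big(nr_n(\bo^0)+\ell(\bo^0)+1\big).
\end{equation}
With \eqref{ell} this proves the risk bound.

Next fix $z$ in a countable dense subset of $\mathcal F_j$. By the strong law and Fubini's theorem, for almost all cuts,
\[d_j(x,z)=\lim_{k\to\infty}\frac1k\sum_{a\le k}I\{h_{ja}(x)\ne h_{ja}(z)\}\quad\text{for almost all }x.\]
The functions $d_j(\cdot,z)$ generate the Borel sets, so the cuts do so up to null sets. By martingale convergence $E_\bo\|m_\Pi-m\|^2\to0$ as the weights of the covariates on which $m$ depends tend to infinity. For fixed $\bo$ the second part of $r_n(\bo)$ tends to zero by dominated convergence. Thus $\inf_\bo r_n(\bo)\to0$, and $r_n(\ho)\nPto0$ by \eqref{oracle}.

With probability $e^{-\omega_j}$ covariate $j$ is not cut. Hence
\begin{equation}\label{diverge}
r_n(\bo)\ge e^{-\omega_j}\big\|m-E[m(\bX)|X_l,l\ne j]\big\|^2,
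\end{equation}
and the weights of relevant covariates diverge. \boxi

\begin{lemma}\label{one}
Under (A0), every non-random finite partition satisfies
\[cnr(\Pi)\preceq F(\Pi)-\Sigma,\qquad E[F(\Pi)-\Sigma]\le Cnr(\Pi),\qquad n\|\hat m_\Pi-m\|^2\preceq Cnr(\Pi).\]
\end{lemma}
{\bf Proof of Lemma \ref{one}:}
Write
\[F(\Pi)-\Sigma=\sum_i\big(|Y_i-m_\Pi(\bX_i)|^2-|\e_i|^2\big)+\sum_Ag(A).\]
The first sum has mean $n\|m_\Pi-m\|^2$ and is covered by (T2). The means in \eqref{gmean} lie in $[\sigma^2,M]$. So (T1), applied given the labels, yields $\sigma^2\kappa_1/2\preceq\sum_Ag(A)$. Now (T3) gives the first two claims.

For the third, $\|\hat m_\Pi-m\|^2=\|m_\Pi-m\|^2+\|\hat m_\Pi-m_\Pi\|^2$. A light cell contributes at most $4Mn\mu(A)$ to $n\|\hat m_\Pi-m_\Pi\|^2$. A heavy cell contributes at most
\[2N_A|\bar Y_A-m_A|^2+4Mn\mu(A)I\{N_A\le n\mu(A)/2\}.\]
Let $H$ be the number of heavy cells. The sum of the first terms is $\preceq CH$ by (T1). Chernoff's bound gives $E\exp(n\mu(A)I\{N_A\le n\mu(A)/2\}/8)\le2$, so the sum of the second terms is $\preceq CH$ by (T3). \boxi

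\noindent{\bf Proof of Corollary \ref{rate}:}
Give weight $w\ge1$ to the Hilbert space valued covariates in question, weight $n$ to the categorical ones and weight zero to the rest. On a bounded subset of a $d$-dimensional affine space a cut is determined by at most $1+C|\zeta|$ hyperplanes, with $\zeta$ standard normal in $\mathbb R^d$. These are almost surely null sets, and $k$ hyperplanes create at most $(1+k)^d$ regions. The expected number of cells of positive mass is therefore at most $Cw^D$.

Draw $\bX$ from $\mu$ and $\bX^*$ from $\mu$ conditioned on the cell of $\bX$. Then $2\|m_\Pi-m\|^2=E|m(\bX)-m(\bX^*)|^2$. On heavy cells the pair has density at most $nI\{\text{same cell}\}$ with respect to $\mu\otimes\mu$. So $K_\bo(\bX,\bX^*)<n^{-2}$ has probability at most $Cw^D/n+1/n$. Outside this event, for large $n$, the categorical covariates agree and the others differ by at most $C\log n/w$ in norm. Thus $r_n(\bo)\le C(\log n/w)^{2\beta}+Cw^D/n$. Take $w=(n\log^{2\beta}n)^{1/(2\beta+D)}$. \boxi

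\noindent{\bf Proof of Theorem \ref{fixed}:}
Only the noise weights remain to be treated, and constants may now depend on the law of $(\bX,Y)$. Since $M(n-E_\ho n_2)\le nQ(\ho)\le nQ(\mathbf0)$ and $Q(\mathbf0)\nPto E|Y-EY|^2\le M/3$,
\begin{equation}\label{half}
P\big(E_\ho n_2(\Pi)\ge n/2\big)\to1.
\end{equation}
By the Cauchy-Schwarz inequality $n_2^2\le2\kappa_2\sum_AN_A(N_A-1)$. A second application shows that $E_\bo n_2(\Pi)\ge n/2$ implies
\begin{equation}\label{collide}
\frac1{E_\bo\kappa_2(\Pi)}\le\frac8{n^2}\sum_{i\ne l}K_\bo(\bX_i,\bX_l).
\end{equation}

Let $\bar\Pi_\bk$ be the partition generated by the relevant cuts in $\Pi_\bk$, and let $\Delta_\bk=\Delta(\Pi_\bk,\bar\Pi_\bk)$. Fix the cuts and $(k_j)_{j\in\bar J}$, and condition on the noise covariates and the labels of $\bar\Pi_\bk$. Adding the cuts of one noise covariate to $\bar\Pi_\bk$ gives a chain of partitions of the sample, and each member of the chain is determined by its number of cells. Hence at most $(a+1)^p$ partitions of the sample with $\Delta_\bk=a$ arise as $(k_j)_{j\in\tilde J}$ varies. Because $\sum_a(a+1)^pe^{-ca}<\infty$, Lemma \ref{noise}(i) below gives
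\[\max_{(k_j)_{j\in\tilde J}}\Big[\frac{\sigma^2}4\Delta_\bk-F(\Pi_\bk)+F(\bar\Pi_\bk)\Big]\preceq C.\]
Lemma \ref{noise}(ii) gives $\max_{j\in\tilde J}[c\kappa_2(\bar\Pi_\bk)-S_j(\bar\Pi_\bk)]\preceq C$. The relevant categorical covariates admit only boundedly many partitions, so both maxima may be extended over their $k_j$. Apply (T4) with index $(k_j)_{j\in\bar J_\f}$ and $\bar\ell(\bk)=2\sum_{j\in\bar J_\f}\log(k_j+2)$. Whenever $k_j\ge1$ for some $j\in\tilde J$, it holds that $E_h\Delta_\bk\ge E_hS_j(\bar\Pi_\bk)$, and thus
\[E_h[F(\Pi_\bk)-F(\bar\Pi_\bk)]\ge cE_h\kappa_2(\bar\Pi_\bk)-C(\bar\ell(\bk)+T).\]
For all other $\bk$ the left-hand side is zero. Let $\bar\bo$ be $\bo$ with the noise weights set to zero, and let $\omega^*=\max_{j\in\bar J_\f}\omega_j$. Averaging over $\bk=\bn$ yields, for all $\bo$,
\begin{equation}\label{gain}
n(Q(\bo)-Q(\bar\bo))\ge\big(1-e^{-\sum_{j\in\tilde J}\omega_j}\big)\big[cE_{\bar\bo}\kappa_2(\Pi)-C(\log(2+\omega^*)+T)\big].
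\end{equation}

Now take $\bo=\ho$. Removing cuts does not decrease $n_2$, so \eqref{collide} applies to $\bar\bo$ on the event in \eqref{half}. For $0<d\le1$ let $\psi_w(d)=\sup_{t\ge w}e^{-td}\log(2+t)$. If $\omega^*\ge w$, then
\[\frac{\log(2+\omega^*)}{E_{\bar\bo}\kappa_2(\Pi)}\le\frac8{n^2}\sum_{j\in\bar J_\f}\sum_{i\ne l}\psi_w(d_j(X_{ij},X_{lj})).\]
Here $\psi_w(d)\le C+\log(1/d)$ and $\psi_w(d)\to0$ as $w\to\infty$. By (A2) the mean of the right-hand side tends to zero as $w\to\infty$, uniformly in $n$. As $\omega^*\nPto\infty$ by Theorem \ref{cons}, the square bracket in \eqref{gain} is positive with probability tending to one. A minimiser then has no positive noise weight. \boxi

\begin{lemma}\label{noise}
Assume (A0) and (A1), fix the cuts and let $\Pi=\Pi_\bk$.
\begin{itemize}
\item[(i)] If $\Pi'$ arises from $\Pi$ by further cuts of noise covariates, then $\frac{\sigma^2}2\Delta(\Pi',\Pi)\preceq F(\Pi')-F(\Pi)$. This holds conditionally on the noise covariates and the labels of $\bar\Pi_\bk$.
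\item[(ii)] For $j\in\tilde J$ let $S_j(\Pi)=\sum_{A:N_A\ge2}d_j(X_{i_Aj},X_{l_Aj})$, where $i_A$ and $l_A$ are the two smallest indices in $A$. Suppose that $\Pi$ has no noise cuts and $E\,d_j(X_j,X_j')\ge\delta$, or that $k_j=0$ and (A3) holds. Then $\frac\delta2\kappa_2(\Pi)\preceq S_j(\Pi)$. A new random cut of covariate $j$ raises $\kappa_1$ by at least $S_j(\Pi)$ on average.
\end{itemize}
\end{lemma}
{\bf Proof of Lemma \ref{noise}:}
(i) Under the stated conditioning the responses are independent. By (A1) they are identically distributed within each cell $A$ of $\Pi$, so $A$ and its subcells $B\in\Pi'$ have the same mean and variance. Therefore
\[F(\Pi')-F(\Pi)=\sum_A\Big(\sum_{B\subset A}g(B)-g(A)\Big),\]
where $A$ runs through the cells with $s_A\ge2$ occupied subcells. By \eqref{gmean} the mean of every $g(B)$ is at least that of $g(A)$, which is at least $\sigma^2$. The total mean is thus at least $\sigma^2\sum_A(s_A-1)=\sigma^2\Delta$. There are at most $\Delta$ terms $g(A)$ and at most $2\Delta$ terms $g(B)$. Apply (T1) with $\eta=\sigma^2/6$ to each of the two families.

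(ii) Condition on the relevant covariates in the first case and on all covariates except the $j$th in the second. The summands $\zeta$ of $S_j$ are then independent, lie in $[0,1]$ and have mean at least $\delta$. Hence $Ee^{-\zeta}\le e^{-\delta/2}$. A new cut separates $i_A$ from $l_A$ with probability $d_j(X_{i_Aj},X_{l_Aj})$. \boxi

\noindent{\bf Proof of Theorem \ref{high}(i):}
Put $\lambda_n=\log n\log(np)$ and $\kappa=E_\ho\kappa_2(\Pi)$. Statements \eqref{half} and \eqref{collide} remain valid. Inequalities involving $\ho$ are meant to hold with probability tending to one.

\emph{Step 1: few covariates are cut.} Let $s=\lceil2\log n/\delta\rceil$. For $S\subset\tilde J$ of size $s$ define
\[\zeta_i=\min\Big(1,\sum_{l<i}\prod_{j\in S}\big(1-d_j(X_{ij},X_{lj})\big)\Big).\]
By repeated use of (A3), the mean of $\zeta_i$ given $\bX_1,\ldots,\bX_{i-1}$ is at most $n(1-\delta)^s\le1/n$. So $E\exp(\sum_i\zeta_i)\le e^2$. Since $s\log p=o(n)$, it holds with probability tending to one that $\sum_i\zeta_i\le n/16$ for all $S$. Now $n_2$ is at most twice the number of observations that share their cell with an earlier one. Hence $E_hn_2(\Pi_\bk)\le n/8$ whenever $\bk$ has at least $s$ positive noise entries.

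By \eqref{half}, under the weights $\ho$ the number of positive noise entries of $\bn$ is below $s$ with probability at least $3/8$. Its variance does not exceed its mean, so by Chebyshev's inequality the mean is at most $2s+11$. Then $\ell(\ho)\le C\lambda_n=o(n)$ by \eqref{ell}. Use \eqref{oracle} with $\bo^0$ supported on $\bar J$. It gives $r_n(\ho)\nPto0$ and $\|\hat m_\ho-m\|\nPto0$. By \eqref{diverge} and (A1) the relevant weights diverge.

\emph{Step 2: many cells hold two observations.} Let $j\in J_0$ be the index with the smallest weight $w=\hat\omega_j$. If $w\le n/2$, the partition $\Pi^+$ of Lemma \ref{plateau} below corresponds to admissible weights, so $E_\ho[F(\Pi)-F(\Pi^+)]\le0$. Apply (T4) to Lemma \ref{refine} below, indexing by $\bk$, $j\in J_0$ and the number $k'$ of added cuts, with cost $\ell(\bk)+2\log(k'+2)$. Together with both parts of Lemma \ref{plateau} this gives
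\begin{equation}\label{many}
\frac n{(1+w)^2\log^2n}\le C(\kappa+\lambda_n).
\end{equation}
For $w>n/2$ this inequality is trivial.

Choose $0<a<D$ with $a/(a+2)>\gamma$, and put $\rho(\bx,\bx')=\max_{j\in J_0}d_j(x_j,x_j')$. The scores have bounded densities. Successive conditioning and \eqref{dist} thus show that $P(\rho(\bX,\bX')\le t)\le Ct^{D'}$ for every integer $D'\le D$. Hence $E\rho(\bX,\bX')^{-a}<\infty$. As $K_\ho\le e^{-w\rho}\le C(1+w)^{-a}\rho^{-a}$, inequality \eqref{collide} gives $(1+w)^a=O_P(\kappa)$. Inserting this in \eqref{many},
\[(n/\log^2n)^{a/(a+2)}=O_P(\kappa+\lambda_n),\qquad\text{and so}\qquad\kappa/\lambda_n\nPto\infty.\]

\emph{Step 3: removal.} For $j\in\tilde J$ let $\Pi_\bk^-$ be $\Pi_\bk$ without the cuts of covariate $j$. Apply (T4) to both parts of Lemma \ref{noise}, with index $(\bk,j)$ and cost $\ell(\bk)+\log p$. Whenever $k_j\ge1$,
\[E_h[F(\Pi_\bk)-F(\Pi_\bk^-)]\ge cE_h\big[\kappa_2(\Pi_\bk^-)+\Delta(\Pi_\bk,\Pi_\bk^-)\big]-C(\ell(\bk)+\log p+T).\]
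Suppose that $\hat\omega_j>0$, and average over $\bk=\bn$ given $\nu_j\ge1$. The last term averages to at most $C\lambda_n$. The square bracket on the right is at least $\kappa_2(\Pi_\bk)$, so its unconditional mean is at least $\kappa$. Conditioning on $\nu_j\ge1$ can only raise that mean, because $\Pi_\bn^-$ is independent of $\nu_j$ and $\Delta=0$ for $\nu_j=0$. Setting the $j$th weight to zero therefore lowers $nQ$ by at least $(1-e^{-\hat\omega_j})(c\kappa-C\lambda_n)>0$. This contradiction holds for all $j\in\tilde J$ on the same event. \boxi

In the next two lemmas $u_\Pi$ equals $m_\Pi$ on the heavy cells of $\Pi$ and zero elsewhere. The first shows that cross-validation notices a change in $u_\Pi$. The second shows that a slight increase of a weight always produces one.

\begin{lemma}\label{refine}
Under (A0), for non-random finite partitions with $\Pi'$ refining $\Pi$,
\[\frac n2\|u_{\Pi'}-u_\Pi\|^2\preceq F(\Pi)-F(\Pi')+C\big(\kappa_2(\Pi)+\Delta(\Pi',\Pi)\big).\]
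\end{lemma}
{\bf Proof of Lemma \ref{refine}:}
Let $\mathcal H$ be the union of the $H$ heavy cells of $\Pi$. By (T3), $H\preceq C\kappa_2(\Pi)$. From the definition of $u_\Pi$,
\[n\|u_{\Pi'}-u_\Pi\|^2\le n\|(m_{\Pi'}-m_\Pi)I_{\mathcal H}\|^2+M\sum_{B\in\Pi',B\subset\mathcal H}\min(1,n\mu(B)).\]
At most $H+\Delta$ cells of $\Pi'$ in $\mathcal H$ are occupied, so the last sum is $\preceq C(H+\Delta)$ by (T3). Let $\RSS$ denote the residual sum of squares about the cell means. Refining never increases it in any cell, so (T2) gives
\[\frac n2\|(m_{\Pi'}-m_\Pi)I_{\mathcal H}\|^2\preceq\RSS(\Pi)-\RSS(\Pi')+\sum_{A\in\Pi,A\subset\mathcal H}N_A|\bar Y_A-m_A|^2.\]
The last sum is $\preceq CH$ by (T1). Finally, every occupied cell $B$ satisfies
\begin{equation}\label{rss}
0\le f(B)-\RSS(B)\le M+\frac6{N_B}\sum_{i:\bX_i\in B}|Y_i|^2.
\end{equation}
Observations isolated in $\Pi$ contribute equally to $F(\Pi)$ and $F(\Pi')$. The others occupy $\kappa_2(\Pi)+\Delta$ cells of $\Pi'$. Hence (T1), given the labels of $\Pi'$, yields $\RSS(\Pi)-\RSS(\Pi')\preceq F(\Pi)-F(\Pi')+C(\kappa_2(\Pi)+\Delta)$. \boxi

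\begin{lemma}\label{plateau}
Assume (A0), (A1) and (A4). Let $j\in J_0$ and $L=\lceil\log^2n\rceil$. Let $\Pi^+$ arise from $\Pi=\Pi_\bn$ by an independent Poisson number, with mean $\omega_j/L$, of further cuts of covariate $j$, and let $E_\bo$ include these. There are $c,\eta>0$, depending only on the law of $(\bbX,Y)$, such that for all large $n$ and all $\bo$:
\begin{itemize}
\item[(i)] $E_\bo\|u_{\Pi^+}-u_\Pi\|^2\ge cL^{-1}(1+\omega_j)^{-2}$ if $r_n(\bo)\le\eta$;
\item[(ii)] $E_\bo\Delta(\Pi^+,\Pi)\le2E_\bo\kappa_2(\Pi)+1$ for every sample.
\end{itemize}
\end{lemma}
{\bf Proof of Lemma \ref{plateau}:}
(i) Let $E_j$ average over $\nu_j$ and the cuts of covariate $j$ only. Put $\bar u=E_ju_\Pi$ and $v=E_j|u_\Pi-\bar u|^2$, both functions of $\bx$. The cuts of covariate $j$ can be generated as $L$ independent batches with mean size $\omega_j/L$. Let $\Pi^\circ$ be obtained by replacing the first batch by an independent copy. Using the batch and its copy together gives a version of $\Pi^+$ for both $\Pi$ and $\Pi^\circ$. By the Efron-Stein inequality \citep[Theorem 3.1]{BLM},
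\begin{equation}\label{ES}
E_\bo\int v\,d\mu\le\frac L2E_\bo\|u_\Pi-u_{\Pi^\circ}\|^2\le2L\,E_\bo\|u_{\Pi^+}-u_\Pi\|^2.
\end{equation}

It remains to bound the left-hand side from below. Since $j$ is relevant and its scores are independent, some score $\xi=\xi_{jk}$ is such that $m(\bX)$ is not a function of $\Xi$, the collection of the remaining scores and all other covariates. Otherwise the Efron-Stein inequality would make the variance of $m(\bX)$ given the other covariates vanish. Regard functions of $\bX$ as functions of the independent pair $(\xi,\Xi)$. For a compact interval $I$ define the seminorm $\Lambda$ by
\[\Lambda(u)^2=E\int_I\int_I|u(s,\Xi)-u(t,\Xi)|^2\,ds\,dt.\]
Choose $I$ inside the interval where $\xi$ has a positive density, and so large that $\Lambda(m)>0$. The density is bounded below on $I$, so $\Lambda(u)\le C\|u\|$.

Fix $\Xi$ and the cuts of the other covariates, and let $q=\lceil1+\omega_j\rceil$. By \eqref{dist}, two points $s,t\in I$ with $|s-t|\le|I|/q$ share a cell with probability at least $e^{-|I|}$. In that case $u_\Pi(s)=u_\Pi(t)$. Therefore
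\[e^{-|I|}|\bar u(s)-\bar u(t)|^2\le2v(s)+2v(t).\]
Joining arbitrary $s,t\in I$ by $q$ equal steps gives
\[|\bar u(s)-\bar u(t)|^2\le Cq\sum_{a=0}^qv\Big(s+\frac aq(t-s)\Big).\]
Each summand has an integral over $I^2$ of at most $2|I|\int_Iv$. Hence $\Lambda(\bar u)^2\le Cq^2\int v\,d\mu$. Further, $E_\bo\|\bar u-m\|^2\le E_\bo\|u_\Pi-m\|^2\le Cr_n(\bo)$, since the light cells have total mass at most $r(\Pi)$. Thus
\[\Lambda(m)^2\le2E_\bo\Lambda(\bar u)^2+2E_\bo\Lambda(\bar u-m)^2\le Cq^2E_\bo\int v\,d\mu+Cr_n(\bo).\]
For small $\eta$ the claim follows from \eqref{ES}.

(ii) Given $\Pi$, the number of new cuts that split the observations in a cell is Poisson. If its mean is at most one, the expected number of occupied subcells is at most $E2^{\rm Poisson(1)}=e<3$. This settles the case $\omega_j\le L$.

Let $\omega_j>L$. Except with probability $1/n$, any two observations in a common cell have distance $d_j\le3\log n/\omega_j$. The exceptional event contributes at most one, as $\Delta\le n$. Otherwise, by \eqref{dist}, the $X_{ij}$ in a cell have diameter at most $C\log n/\omega_j$ in norm. A new cut splits them with probability at most the expected range of $\Gamma$ over these points, which is at most $C\log^{3/2}n/\omega_j$. The Poisson mean is then at most $C\log^{3/2}n/L\le1$. \boxi

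\noindent{\bf Proof of Theorem \ref{high}(ii):}
Inequality \eqref{lower}, applied to the relevant covariates alone, shows that $nQ\ge\Sigma-O_P(\log n)$ uniformly over all weights that vanish on $\tilde J$. It suffices to find better weights.

With probability tending to one, $\Sigma\ge n\sigma^2/2$ and $\max_i|\e_i|\le\log n$. Condition on the errors, and put $Z_j=\sum_i\e_iX_{ij}$ for $j\in\tilde J$ and $t^2=\log p/(4\Sigma)$. As $t\max_i|\e_i|\le1$ for large $n$,
\[Ee^{tZ_j}=\prod_i\cosh(t\e_i)\ge p^{1/16},\qquad Ee^{2tZ_j}\le p^{1/2}.\]
By the Paley-Zygmund inequality, $e^{tZ_j}\ge p^{1/16}/2$ has probability at least $p^{-1/2}/4$. The $Z_j$ are conditionally independent, so with probability tending to one some $j$ has $Z_j^2\ge cn\log p$.

Give this covariate weight $n$, and give the relevant covariates the weights $\bo^0$ from the proof of Corollary \ref{rate}. The two values of $X_j$ are separated except with the negligible probability $e^{-n/2}$. Let $\bar\Pi$ be generated by the relevant cuts and $b_i=m(\bX_i)-m_{\bar\Pi}(\bX_i)$. Comparison with the fit $m_{\bar\Pi}(\bX_i)+X_{ij}Z_j/n$, which is constant on cells, gives
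\[\RSS(\Pi)\le\Sigma+2\sum_i\e_ib_i+3\sum_ib_i^2-\frac{Z_j^2}{2n}.\]
Average over the cuts, and use \eqref{rss} with $\kappa_1(\Pi)\le2\kappa_1(\bar\Pi)$. Since $nr_n(\bo^0)=O(n^{D/(D+2)}\log^2n)$, these weights satisfy
\[nQ\le\Sigma+O_P(n^{D/(D+2)}\log^4n)-c\log p.\]
As $\gamma>D/(D+2)$, they beat all weights that vanish on $\tilde J$. \boxi

\noindent{\bf Proof of Theorem \ref{NWfails}:}
Let $n=n_k$. Call the levels of $V$ with probability $1/n$ \emph{rare}, and those with larger probability \emph{frequent}. Each frequent level has probability at least $n^{-1/30}$. The remaining levels have total mass at most $2n^{-3}$ and may be assumed absent from the sample. All statements below hold with probability tending to one.

Put $a=\omega_1/7$. Let $W=W(\bo)$ be the matrix of leave-one-out weights. It has zero diagonal and rows summing to one, and for $l\ne i$ the entry $W_{il}$ is proportional to
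\[\exp\big(-a|U_i-U_l|-3aI\{V_i\ne V_l\}-\omega_2|Z_i-Z_l|\big).\]
Regard $U$, $Y$ and $\e$ as vectors and let $\mathcal L(\bo)=n^{-1}|WY-U|^2$. The criterion equals
\[n^{-1}\Sigma+\mathcal L(\bo)+2n^{-1}\e^\top(U-WU-W\e).\]
Given the covariates, the last term is a centred Gaussian polynomial of degree two with variance $O(1/n)$. So each of its $L^s$ norms is $O(n^{-1/2})$. Moving $\bo$ by $n^{-2}$ changes each $W_{il}$ by a factor $1+O(n^{-2})$. A union bound over a grid therefore shows that this term is at most $n^{-2/5}$ in modulus for all $\bo$. In the same way, for all $i$ and $\bo$,
\begin{equation}\label{We}
|(W\e)_i|\le\log n\,(\max_lW_{il})^{1/2},\qquad|\e_i|\le\log n.
\end{equation}

First take $a=n^{1/10}$ and $\omega_2=n^{1/5}$. If $V_i$ is frequent, Chernoff's bound provides $n^{1/2}$ other observations with the same level, $|U_l-U_i|\le1/a$ and $|Z_l-Z_i|\le1/\omega_2$. Their kernel values are at least $e^{-2}$. All kernel values are at most one, and those with $|U_l-U_i|>2\log n/a$ are at most $n^{-2}$. With \eqref{We} this gives $|(WY)_i-U_i|\le Cn^{-1/10}\log n$.

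Now let $V_i$ be rare, and suppose that no other observation of that level has $|Z_l-Z_i|\le4n^{-1/10}$. After multiplication of the row by $e^{3a}$, observations of that level have kernel values at most $e^{-a}$. The preceding argument then applies with the observations of level $0$. The expected number of indices $i$ not yet covered is at most $8n^{4/5}$, and each has error $O(\log n)$. Hence $\mathcal L(\ho^{NW})=O_P(n^{-1/5}\log^2n)$.

Fix $R\ge1$. It remains to show that $\mathcal L\ge cn^{-1/10}$ on the set $\omega_2\le R(1+a)$, where $c$ may depend on $R$.

Let $a\ge2\log n$. Consider the indices $i$ of rare level for which exactly one other index $l$ has that level, with $|Z_l-Z_i|\le1/(2R)$ and $|\e_l|\ge3$. Their number has mean at least $cn^{9/10}$ and changes by a bounded amount when one observation is changed. By the Efron-Stein inequality it is at least $cn^{9/10}$. For such $i$ the kernel value of $l$ is at least $e^{-2a}$ and all others are at most $e^{-3a}$. So $W_{il}\ge1-1/n$ and $|(WY)_i-U_i|\ge1$, which gives $\mathcal L\ge cn^{-1/10}$.

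Let $a<2\log n$. There are at least $cn/\log^4n$ indices with $V_i=0$ and $U_i\le\log^{-4}n$. For each of them at least $cn/\log^2n$ observations have $V_l=0$, $1\le U_l\log n\le2$ and $|Z_l-Z_i|\le1/\log n$. These have kernel values at least $c$. Thus $(WU)_i\ge c\log^{-3}n$ and $\max_lW_{il}\le Cn^{-1}\log^2n$. By \eqref{We}, $\mathcal L\ge c\log^{-10}n$. \boxi

\noindent{\bf Proof of Proposition \ref{imposs}:}
For a function $a$ of $X_1$ and $\eta\ge0$ define the law $P_{a,\eta}$ by
\[P(Y=y,X_2=z|X_1)=\tfrac14\big[(1+ay)(1+az)+\eta^2yz\big].\]
Let $a_0$ take the values $\pm1/8$ with probability $1/2$ each. If $|a-a_0|$ and $\eta$ are at most $1/100$, this law belongs to the class considered. The covariate $X_2$ is relevant for $\eta>0$ and conditionally independent of $Y$ for $\eta=0$.

Suppose that a consistent rule exists, and put $\eta_1=1/200$. Given $a_{k-1}$ and $\eta_k$, choose $n_k\ge k$ such that the rule declares $X_2$ relevant with probability at least $0.9$ under $P_{a_{k-1},\eta_k}$. Split the range of $X_1$ into $n_k^3$ sets of equal probability, and let $s$ equal an independent fair sign on each set. Consider the event that the observations fall into different sets, whose probability is at least $1-1/n_k$. On this event the law of the sample under $P_{a_{k-1}+\eta_ks,0}$, averaged over $s$, coincides with that under $P_{a_{k-1},\eta_k}$. So for some $s$ the rule declares $X_2$ relevant with probability at least $0.9-1/n_k$ under $P_{a_k,0}$, where $a_k=a_{k-1}+\eta_ks$.

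Put $\eta_{k+1}=\min(\eta_k/2,n_k^{-2})$ and $a=\lim_ka_k$. The laws of $n_k$ observations under $P_{a,0}$ and $P_{a_k,0}$ differ by at most $2/n_k$ in total variation. Hence the rule is inconsistent under $P_{a,0}$. \boxi

\section{Concluding remarks}\label{outlook}

For the random partition estimator, the removal of independent noise by cross-validation rests on a count of cells and not on smoothness. A cut of a noise covariate leaves the population cell means unchanged and adds variance in a fixed share of the cells with two or more observations. It is rejected once the number of these cells exceeds the logarithm of the number of competitors, up to logarithmic factors in $n$. Under (A3) and (A4) cross-validation chooses at least $n^{D/(D+2)-o(1)}$ such cells for every bounded measurable regression function, which explains the threshold.

The results concern a modified estimator and criterion, and Theorem \ref{NWfails} shows that some modification is needed in this generality. The estimation error is measured in $L^2(\mu)$ and not uniformly, and (A0) is stronger than the moment condition of \citet{Selk}. The theorems refer to the exact average over the cuts and to a global minimiser. The effect of Monte Carlo averaging, efficient minimisation for large $p$, the finite sample performance and the boundary case $\gamma=D/(D+2)$ are not treated here.

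\end{document}
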